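# Sparse Regularization: A Short Proof of the Convergence of Iterative Jumping Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative jumping thresholding (IJT) is the proximal gradient method for a class of non-convex sparse penalties that includes the $l_q$ quasi-norms, $0<q<1$. Zeng, Lin and Xu proved that the whole IJT sequence converges if the objective has a restricted Kurdyka–Łojasiewicz (rKL) property at one limit point. We give a short, self-contained proof of this theorem under weaker assumptions on the penalty. The main idea is to compare an IJT step with a gradient step on the current support. This bounds the length of a single step by the decrease of the desingularized objective during that same step. The proof needs no formula for the thresholding function, no subdifferential calculus, no relative error condition and no abstract convergence theorem. We also recover local minimality of the limit, and obtain the two linear rate theorems of Zeng, Lin and Xu from one argument, with one hypothesis removed from each.

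## I. Introduction

Sparse recovery problems in signal processing and statistics are often modeled as

$$
\min_{x\in\mathbf R^N}\ \{T_\lambda(x)=F(x)+\lambda\Phi(x)\},\qquad \Phi(x)=\sum_{i=1}^N\phi(|x_i|), \tag{1}
$$

where $F$ is a smooth loss and $\lambda>0$. Penalties such as $\phi(z)=z^q$ and $\phi(z)=\log(1+z^q)$, $0<q<1$, have infinite slope at the origin. They promote sparsity strongly, but their thresholding functions jump. The arguments based on nonexpansiveness that settle the convex case therefore do not apply.

Bredies, Lorenz and Reiterer [2] described these thresholding functions and proved subsequential convergence of the resulting algorithm. Zeng, Lin and Xu [1] then answered three further questions.

1. The whole sequence converges if the rKL property holds at one limit point [1, Theorem 1]. This is their main theorem.
2. The limit is a local minimizer under a second-order condition [1, Theorem 2].
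3. The convergence is eventually linear under stronger second-order conditions [1, Theorems 3 and 4].

Their proof of the main theorem starts from the description of the thresholding function in [2]. It shows that supports and signs stabilize, passes to an auxiliary sequence in a subspace, and verifies the hypotheses of the abstract convergence theorem of Attouch, Bolte and Svaiter [3, Theorem 2.9]. Work from 2026 still follows this route [6, Theorem 4.7].

### A. Main Contribution

**(a)** We prove the main theorem of [1] directly. The new iterate minimizes a model of $T_\lambda$, and we compare it with three competitors: the old iterate, the new iterate with one entry deleted, and a gradient step on the old support. The last comparison gives the inequality on which Łojasiewicz's argument for gradient flows rests,

$$
\text{decrease}\ \ge\ c\cdot\text{step length}\cdot\text{gradient norm at the start of the step}.
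$$

Convergence then follows from the monotonicity of one scalar sequence. The complete proof is in Sections II and III-B, and it uses only calculus.

**(b)** We prove a linear rate theorem that contains Theorems 3 and 4 of [1]. It needs neither the additional step size restriction of the former nor the third derivative condition of the latter.

**(c)** We deduce the convergence and rate results of [1] for $l_q$ regularization.

### B. Notations and Organization

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathrm{Supp}(x)=\{i:x_i\ne0\}$, and $x_I$ for the subvector of $x$ indexed by $I$. A limit point of a sequence is the limit of a subsequence.

Section II introduces the algorithm and makes the three comparisons. Section III contains the convergence theorems, and Section IV specializes them to $l_q$ regularization. Section V compares the proof with earlier ones and credits its ingredients. Section VI concludes. Two second-order computations, which the main theorem does not use, are in the Appendix.

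## II. Iterative Jumping Thresholding Algorithm

### A. Problem Settings

**Assumption 1.** $F:\mathbf R^N\to[0,\infty)$ is differentiable, and $\nabla F$ is Lipschitz with constant $L>0$.

**Assumption 2.** $\phi:[0,\infty)\to[0,\infty)$ is continuous and concave, is $C^1$ on $(0,\infty)$, and satisfies

$$
\phi(0)=0,\qquad \lim_{z\to\infty}\phi(z)=\infty,\qquad \lim_{z\downarrow0}\phi(z)/z=\infty .
$$

Assumption 1 is that of [1]. Assumption 2 follows from Assumption 2 of [1], which lists all of these requirements except concavity and the last limit. It requires instead that $\phi'$ be strictly convex, with $\phi'(0+)=\infty$ and $\phi'(z)/z\to0$ as $z\to\infty$. A convex function that increases somewhere grows at least linearly from there on. Hence $\phi'$ is non-increasing and $\phi$ is concave. The mean value theorem then gives $\phi(z)/z\ge\phi'(z)\to\infty$ as $z\downarrow0$.

Throughout the paper, Assumptions 1 and 2 hold and $0<\mu<1/L$.

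### B. IJT Algorithm

Starting from any $x^0\in\mathbf R^N$, the algorithm chooses

$$
x^{n+1}\in\arg\min_u\Big\{\frac1{2\mu}\big\|u-x^n+\mu\nabla F(x^n)\big\|^2+\lambda\Phi(u)\Big\}, \tag{2}
$$

with ties broken arbitrarily. Equivalently, $x^{n+1}$ minimizes the continuous coercive function

$$
Q_n(u)=F(x^n)+\langle\nabla F(x^n),u-x^n\rangle+\frac1{2\mu}\|u-x^n\|^2+\lambda\Phi(u).
$$

We call $x^*$ a *stationary point* if (2) holds with $x^n=x^{n+1}=x^*$.

Put $s_n=\|x^{n+1}-x^n\|$ and $a=\frac12(\frac1\mu-L)>0$. Integrating $\nabla F$ along a segment gives $F(u)\le F(x)+\langle\nabla F(x),u-x\rangle+\frac L2\|u-x\|^2$. Therefore

$$
T_\lambda(x^{n+1})+a s_n^2\ \le\ Q_n(x^{n+1})\ \le\ Q_n(u)\qquad\text{for every }u\in\mathbf R^N. \tag{3}
$$

### C. Some Basic Properties of IJT Algorithm

Each of the following properties comes from one choice of competitor.

**Property 1.** *The values $T_\lambda(x^n)$ are non-increasing, and $\{x^n\}$ is bounded.*

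*Proof.* Take $u=x^n$ in (3), and note that $Q_n(x^n)=T_\lambda(x^n)$. Boundedness follows from $\lambda\phi(|x_i^n|)\le T_\lambda(x^0)$. ∎

**Property 2.** *There is $\eta>0$ such that, for all $n\ge1$, every nonzero entry of $x^n$ has modulus at least $\eta$.*

*Proof.* By (2), $v=x_i^{n+1}$ minimizes $\frac12(v-w)^2+\lambda\mu\phi(|v|)$, where $w=x_i^n-\mu\,\partial_iF(x^n)$. Comparison with $0$ gives

$$
\lambda\mu\,\phi(|v|)\le vw-\tfrac12v^2. \tag{4}
$$

If $v\ne0$, then $\phi(|v|)/|v|\le|w|/(\lambda\mu)$, which is bounded uniformly in $n$ and $i$ by Property 1. Since $\phi(z)/z\to\infty$ as $z\downarrow0$, the claim follows. ∎

Let $g(x)$ be the gradient of $T_\lambda$ along the support of $x$:

$$
g_i(x)=\begin{cases}\partial_iF(x)+\lambda\,\mathrm{sign}(x_i)\,\phi'(|x_i|),&x_i\ne0,\\ 0,&x_i=0.\end{cases}
$$

**Property 3.** *There is $t\in(0,\mu]$ such that, with $c=\sqrt{2at}$ and for all $n\ge1$,*

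$$
T_\lambda(x^n)-T_\lambda(x^{n+1})\ \ge\ a s_n^2+\frac t2\|g(x^n)\|^2\ \ge\ c\,s_n\|g(x^n)\|. \tag{5}
$$

*Proof.* By Properties 1 and 2, the vectors $g(x^n)$ are bounded. Choose $t\in(0,\mu]$ with $t\|g(x^n)\|<\eta$ for all $n\ge1$. Write $g=g(x^n)$ and $u=x^n-tg$. Then $u$ has the same support and signs as $x^n$, so concavity gives

$$
\phi(|u_i|)\le\phi(|x_i^n|)-t\,\mathrm{sign}(x_i^n)\,\phi'(|x_i^n|)\,g_i\qquad\text{for } i\in\mathrm{Supp}(x^n).
$$

Substituting in the definition of $Q_n$, we obtain

$$
Q_n(u)\le T_\lambda(x^n)-t\|g\|^2+\frac{t^2}{2\mu}\|g\|^2\le T_\lambda(x^n)-\frac t2\|g\|^2 .
$$

Now (3) gives the first inequality in (5). The second is the arithmetic–geometric mean inequality. ∎

## III. Convergence Analysis

### A. Restricted Kurdyka–Łojasiewicz Property

Given $x^*$, let $I=\mathrm{Supp}(x^*)$. For $z\in\mathbf R^I$, let $T(z)$ be the value of $T_\lambda$ at the vector that equals $z$ on $I$ and vanishes elsewhere. Then $T$ is $C^1$ near $z^*=x_I^*$, and

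$$
T(x_I)=T_\lambda(x),\quad\|\nabla T(x_I)\|=\|g(x)\|\qquad\text{whenever }\mathrm{Supp}(x)=I. \tag{6}
$$

The rKL property of [1, Definition 2] is the KL property of $T$ at $z^*$. Since $T$ is $C^1$ near $z^*$, it reads as follows.

**Definition 1.** $T_\lambda$ has the *$I$-rKL property* at $x^*$ if there are $\delta>0$ and a continuous concave function $\psi:[0,\delta)\to[0,\infty)$, with $\psi(0)=0$ and with a continuous positive derivative on $(0,\delta)$, such that

$$
\psi'\big(T(z)-T(z^*)\big)\,\|\nabla T(z)\|\ge1 \tag{7}
$$

whenever $\|z-z^*\|<\delta$ and $0<T(z)-T(z^*)<\delta$.

The number $\delta$ may always be decreased. If $I=\emptyset$, the condition is vacuous, and the proof below covers this case too.

### B. Convergence to a Stationary Point

**Theorem 1** (cf. [1, Theorem 1]). *Every IJT sequence $\{x^n\}$ is bounded and approaches its nonempty set of limit points, all of which are stationary. If $T_\lambda$ has the $I$-rKL property at some limit point $x^*$, with $I=\mathrm{Supp}(x^*)$, then $x^n\to x^*$.*

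*Proof.* The sequence is bounded by Property 1, so it approaches its nonempty set of limit points. Let $x^*$ be one of them. By monotonicity and continuity,

$$
r_n:=T_\lambda(x^n)-T_\lambda(x^*)\downarrow0 .
$$

Hence $s_n\to0$ by (5). Passing to the limit in $Q_n(x^{n+1})\le Q_n(u)$ along a subsequence with $x^n\to x^*$ shows that $x^*$ is stationary.

Now assume (7) with $\delta\le\eta$, and consider only those $n\ge1$ for which $r_n<\delta$. We claim that

$$
\|x^n-x^*\|<\delta\quad\Longrightarrow\quad c\,s_n\le\psi(r_n)-\psi(r_{n+1}). \tag{8}
$$

If $r_n=0$, then $r_{n+1}=0$ and $s_n=0$ by (5), so (8) holds. Let $r_n>0$. The nonzero entries of $x^n$, and hence those of $x^*$, have modulus at least $\eta$. Two such vectors at distance less than $\eta$ have the same support. Concavity of $\psi$, followed by (5), (6) and (7), therefore gives

$$
\psi(r_n)-\psi(r_{n+1})\ \ge\ \psi'(r_n)(r_n-r_{n+1})\ \ge\ c\,s_n\,\psi'(r_n)\|g(x^n)\|\ \ge\ c\,s_n .
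$$

This proves (8). Finally, put

$$
V_n=\|x^n-x^*\|+\psi(r_n)/c .
$$

By (8) and the triangle inequality, $V_n<\delta$ implies $V_{n+1}\le V_n$. Since $x^*$ is a limit point, a subsequence of $\{V_n\}$ tends to $0$. Thus $V_n$ falls below $\delta$, is non-increasing from then on, and tends to $0$. Hence $x^n\to x^*$. ∎

**Remark 1.** The proof also gives an explicit error bound. By (5), $g(x^n)\to0$, so for large $n$ the proof of Property 3 allows $t=\mu$, that is, $c=\sqrt{1-\mu L}$. Summing (8), we find that for all large $n$

$$
\|x^n-x^*\|\le\sum_{k\ge n}s_k\le\frac{\psi\big(T_\lambda(x^n)-T_\lambda(x^*)\big)}{\sqrt{1-\mu L}} .
$$

The remaining results concern second-order conditions at a limit point $x^*$. For the rest of this section we assume that **$\phi$ is $C^2$ on $(0,\infty)$ and $F$ is twice differentiable at $x^*$**. Both hold in the corresponding statements of [1]. Stationarity gives $\nabla T(z^*)=0$, and

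$$
\nabla^2T(z^*)=H+\lambda\,\mathrm{diag}\big(\phi''(|x_i^*|)\big)_{i\in I},\qquad H=\nabla_{II}^2F(x^*).
$$

**Corollary 1** (cf. [1, Corollary 1]). *If $\nabla^2T(z^*)$ is nonsingular, then $x^n\to x^*$.*

The proof is in Appendix A.

### C. Convergence to a Local Minimizer

**Theorem 2** (cf. [1, Theorem 2]). *If $\nabla^2T(z^*)$ is positive definite, then $x^*$ is a strict local minimizer of $T_\lambda$.*

*Proof.* Let $M$ be a Lipschitz constant of $F$ on a ball centered at $x^*$. For $x$ in this ball, deleting the entries outside $I$ keeps the point in the ball, so

$$
T_\lambda(x)-T_\lambda(x^*)\ \ge\ \big[T(x_I)-T(z^*)\big]+\sum_{i\notin I}\big[\lambda\phi(|x_i|)-M|x_i|\big].
$$

Let $x$ be close to $x^*$. The first bracket is positive unless $x_I=z^*$, because $\nabla T(z^*)=0$ and $\nabla^2T(z^*)\succ0$. Each remaining bracket is positive unless $x_i=0$, because $\phi(z)/z\to\infty$ as $z\downarrow0$. ∎

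### D. Asymptotically Linear Convergence Rate

If $x^n\to0$, then $x^n=0$ for large $n$ by Property 2. For $x^*\ne0$, set

$$
\alpha=\lambda_{\min}(H),\qquad\beta=-\lambda\min_{i\in I}\phi''(|x_i^*|)\ge0 .
$$

**Theorem 3** (cf. [1, Theorems 3 and 4]). *Let $x^*\ne0$ be a limit point with $\alpha>\beta$. Then $x^n\to x^*$, the point $x^*$ is a strict local minimizer of $T_\lambda$, and*

$$
\rho_0:=\frac{1-\mu\alpha}{1-\mu\beta}\in(0,1).
$$

*For every $\rho\in(\rho_0,1)$ and all large $n$,*

$$
\|x^{n+1}-x^*\|\le\rho\,\|x^n-x^*\|,\qquad
\|x^{n+1}-x^*\|\le\frac{\rho}{1-\rho}\,\|x^{n+1}-x^n\|. \tag{9}
$$

The proof is in Appendix B.

In the setting of [1], $\phi''$ is negative and increasing. Hence $\beta=-\lambda\phi''(e)$ with $e=\min_{i\in I}|x_i^*|$, and conditions (a) and (b) of Theorems 3 and 4 of [1] say exactly that $\alpha>\beta$. Each of those theorems has a further condition (c), which restricts $\mu$ in the first and $\phi'''$ in the second. Theorem 3 shows that both can be dropped.

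## IV. Application to $l_q$ Regularization ($0<q<1$)

Let $F(x)=\frac12\|Ax-y\|^2$, $\phi(z)=z^q$ and $0<\mu<\|A\|^{-2}$. Assumptions 1 and 2 hold with $L=\|A\|^2$.

To verify the rKL property we use Łojasiewicz's gradient inequality [5]: if $f$ is real analytic near $z^*$, then there are $C>0$ and $\theta\in(0,1)$ such that $|f(z)-f(z^*)|^\theta\le C\|\nabla f(z)\|$ near $z^*$.

**Corollary 2** (cf. [1, Corollaries 2 and 3, Theorem 5]). *Every IJT sequence for $l_q$ regularization converges to a stationary point $x^*$. Suppose that $x^*\ne0$, and let $I=\mathrm{Supp}(x^*)$, $e=\min_{i\in I}|x_i^*|$ and $\alpha=\lambda_{\min}(A_I^TA_I)$, where $A_I$ consists of the columns indexed by $I$. If*

$$
\text{(a)}\ \ \alpha>\lambda q(1-q)e^{q-2}\qquad\text{or}\qquad\text{(b)}\ \ \alpha>\frac q{2\mu},
$$

*then $x^*$ is a strict local minimizer, and (9) holds for some $\rho\in(0,1)$ and all large $n$.*

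*Proof.* At any limit point, $T$ is analytic near $z^*$. So (7) holds with $\psi(r)=Cr^{1-\theta}/(1-\theta)$, and Theorem 1 applies.

Here $\beta=\lambda q(1-q)e^{q-2}$, so (a) is the hypothesis of Theorem 3. It remains to show that (b) implies (a). Let $v$ be an entry of $x^*$ with $|v|=e$. By stationarity, (4) holds with $w=v+\lambda\mu q\,\mathrm{sign}(v)e^{q-1}$. This gives $\lambda\mu(1-q)e^q\le e^2/2$, that is, $\beta\le q/(2\mu)$. ∎

## V. Related Work

We know of two earlier routes to Theorem 1. The first is that of [1], described in the Introduction. The second can be assembled from later work. One transfers the KL property from $T$ to $T_\lambda$ and then applies the forward–backward theory of [3] in the full space. Wu, Pan and Yang [7, Proposition 2.9] proved such a transfer for the $l_q$ penalty and exponent $1/2$. Lewis and Tian [8, Theorem 3.6] proved it for general identifiable sets. This route avoids the auxiliary sequence of [1], but it needs the transfer theorem and the subdifferential of $T_\lambda$.

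Both routes rest on the relative error condition of [3], which bounds a subgradient at the *end* of a step by the length of that step. The KL inequality at $x^n$ then couples two consecutive steps:

$$
s_n^2\le C\,s_{n-1}\big(\psi(r_n)-\psi(r_{n+1})\big).
$$

This recursion has to be linearized and summed, within an induction that also keeps the iterates in the KL neighborhood. The uniformized KL property of Bolte, Sabach and Teboulle [9] removes the induction. However, it requires the KL property at every limit point, whereas Theorem 1 assumes it at only one.

Property 3 controls the gradient at the *start* of the step, so the recursion never arises and (8) takes its place. The competitor in Property 3 also lies on the support of $x^n$, whatever the support of $x^{n+1}$ may be. For this reason the proof of Theorem 1 never compares the supports or signs of consecutive iterates, and never differentiates the subproblem (2).

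Several ingredients are due to others.

- A bound of the form "decrease $\ge c\cdot$ step $\cdot$ gradient" is the main part of the strong descent conditions of Absil, Mahony and Andrews [4] for smooth functions. The passage from it to (8) is their discrete version of Łojasiewicz's argument, and $V_n$ is a compact form of the usual trapping step. Their paper is the closest to ours in method.
- Bolte and Pauwels [10] used estimates of this explicit type for majorization–minimization methods.
- Measuring a model minimizer against a gradient step is classical, as with the Cauchy point in trust-region methods [12, Chapter 4].
- Lower bounds on nonzero entries, such as Property 2, are well known [2], [11].
- The proof of Theorem 2 follows that of [1]. The proof of Theorem 3 uses the linearization in [1, Appendix E], with a first-order remainder in place of the second-order one.

What we add is the observation that the discontinuous IJT step satisfies the smooth strong descent inequality (5) at every iteration $n\ge1$, by a direct comparison, and that this suffices for the theorem.

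## VI. Conclusion

Comparing an IJT iterate with three competitors gives boundedness, a gap between zero and nonzero entries, and the descent inequality (5). Under the rKL property at one limit point, these facts make $\|x^n-x^*\|+\psi(r_n)/c$ eventually non-increasing, which proves the main theorem of [1]. One linearization of the iteration then gives the asymptotically linear rate under the second-order condition $\alpha>\beta$, for every step size $0<\mu<1/L$.

## Appendix

### A. Proof of Corollary 1

We have $\nabla T(z)=\nabla^2T(z^*)(z-z^*)+o(\|z-z^*\|)$. Since the Hessian is nonsingular, there are $c_1,c_2>0$ such that, near $z^*$,

$$
\|\nabla T(z)\|\ge c_1\|z-z^*\|,\qquad T(z)-T(z^*)\le c_2\|z-z^*\|^2 .
$$

Thus (7) holds with $\psi(r)=2\sqrt{c_2r}/c_1$, and Theorem 1 applies. ∎

### B. Proof of Theorem 3

Since $\nabla^2T(z^*)\succeq(\alpha-\beta)\mathrm{Id}\succ0$, Corollary 1 and Theorem 2 give convergence and strict local minimality. The symmetric matrix $H$ has its spectrum in $[\alpha,L]$. Hence

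$$
0<\|\mathrm{Id}-\mu H\|=1-\mu\alpha<1-\mu\beta ,
$$

and $\rho_0\in(0,1)$.

By Property 2, $\mathrm{Supp}(x^n)=I$ for large $n$. Put $h^n=x_I^n-x_I^*$, so that $\|h^n\|=\|x^n-x^*\|$. For $i\in I$, the $i$-th partial derivative of $Q_n$ vanishes at its minimizer $x^{n+1}$:

$$
x_i^{n+1}+\lambda\mu\,\mathrm{sign}(x_i^{n+1})\,\phi'(|x_i^{n+1}|)=x_i^n-\mu\,\partial_iF(x^n).
$$

The same identity holds with $x^*$ in place of both iterates. Subtracting it and expanding to first order gives

$$
Dh^{n+1}+o(\|h^{n+1}\|)=(\mathrm{Id}-\mu H)h^n+o(\|h^n\|),
$$

where $D$ is diagonal with entries $1+\lambda\mu\phi''(|x_i^*|)\ge1-\mu\beta$. Taking norms,

$$
\big(1-\mu\beta-o(1)\big)\|h^{n+1}\|\le\big(1-\mu\alpha+o(1)\big)\|h^n\| .
$$

This proves the first inequality in (9). The second follows from the first and $\|h^n\|\le\|h^{n+1}\|+s_n$. ∎

## References

[1] J. Zeng, S. Lin and Z. Xu, "Sparse regularization: Convergence of iterative jumping thresholding algorithm," arXiv:1402.5744.

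[2] K. Bredies, D. A. Lorenz and S. Reiterer, "Minimization of non-smooth, non-convex functionals by iterative thresholding," *J. Optim. Theory Appl.*, vol. 165, pp. 78–122, 2015.

[3] H. Attouch, J. Bolte and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[4] P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, pp. 531–547, 2005.

[5] S. Łojasiewicz, *Ensembles semi-analytiques*, IHÉS lecture notes, 1965.

[6] J. M. M. Brito, F. Lara and J. Yuan, "A proximal gradient method for nonconvex nonsmooth optimization with applications," arXiv:2610.32750.

[7] Y. Wu, S. Pan and X. Yang, "A regularized Newton method for $\ell_q$-norm composite optimization problems," arXiv:2203.02957.

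[8] A. S. Lewis and T. Tian, "Identifiability, the KL property in metric spaces, and subgradient curves," arXiv:2205.02868.

[9] J. Bolte, S. Sabach and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, vol. 146, pp. 459–494, 2014.

[10] J. Bolte and E. Pauwels, "Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs," arXiv:1409.8147.

[11] X. Chen, F. Xu and Y. Ye, "Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization," *SIAM J. Sci. Comput.*, vol. 32, pp. 2832–2852, 2010.

[12] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.
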